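# Optimal Inequalities with Many Moments: A Surface Area Law

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the first-order behavior of the tight bounds on $P(X\in S)$ when all moments of $X\in R^n$ up to order $k$ are known and $k\to\infty$. The dimension is fixed, and so is the event $S$, which is convex with nonempty interior or has a compact Lipschitz boundary. Suppose the moments are those of a density $w$ that is supported and continuous on a convex body $K$, and positive in its interior. Then the tight upper and lower bounds each differ from $\int_S w$ by
$$\frac{\pi}{k}\int_{\partial S}w\rho\,dA+o(1/k).$$
The weight $\rho$ is the value of a convex optimization problem: it is the largest normal speed with which an ellipse contained in $K$ can cross $\partial S$ at the given point. For standard Gaussian moments, the difference is asymptotic to $\pi/\sqrt{2k}$ times the Gaussian surface area of $S$. When $\partial S$ is compact, $C^1$ and interior to the support, we also show that nearly extremal distributions concentrate, near $\partial S$, on equally spaced sheets.

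## 1 Introduction.

Bertsimas and Popescu [3] study the *$(n,k,\Omega)$-bound problem*, which asks for the best bounds on $P(X\in S)$ when $X$ takes values in $\Omega\subseteq R^n$ and has prescribed moments up to order $k$. For convex events they express the tight upper bound through convex optimization in the cases $(n,1,R^n_+)$ and $(n,2,R^n)$. The second formula goes back to Marshall and Olkin [15]. For higher orders they give hardness results, and their formulas for general $k$ are univariate and not claimed to be tight. This suggests looking at the other end of the range of $k$:

1. *Does the tight bound become explicit again when $k$ is large?*
2. *How does it then depend on the event $S$ and on the domain $\Omega$?*
3. *What do nearly extremal distributions look like?*

To let $k$ grow, we take the moments from a fixed distribution $\mu$ with density $w$.

**Definition 1** *Let $\mathcal M_k(\Omega)$ be the set of probability measures on $\Omega$ that have the same moments as $\mu$ up to total order $k$. The tight bounds are*
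$$U_k(S)=\sup_{Q\in\mathcal M_k(\Omega)}Q(S),\qquad L_k(S)=\inf_{Q\in\mathcal M_k(\Omega)}Q(S).$$

**Definition 2** *A Borel set $S\subseteq R^n$ with boundary $\Gamma$ is regular if one of the following holds.*

**(a)** *$\Gamma$ is compact and is locally the graph of a Lipschitz function, with $S$ on one side and its complement on the other.*

**(b)** *$S$ or its complement is convex with nonempty interior.*

We write $A$ for surface measure on $\Gamma$, and $\nu(x)$ for the outer unit normal, which exists almost everywhere. We consider two models, each with a scale $N$ and a weight $\rho$.

**The bounded model.** Here $K$ is a compact convex set with nonempty interior. The density $w$ is continuous on $K$, positive in its interior, and zero outside $K$. The domain $\Omega$ is any Borel set containing $K$. We put $N=k$ and, for $x\in K$,

$$
\begin{aligned}
(E)\qquad \rho(x,\xi)=\ &\underset{v,a\in R^n}{\text{maximize}}\quad \xi\cdot v\\
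&\text{subject to}\quad x+v\sin t+a(1-\cos t)\in K,\quad\forall\,t\in R.
\end{aligned}
$$

For $x\notin K$ we put $\rho(x,\xi)=0$. The constraint describes a possibly degenerate ellipse in $K$ that passes through $x$ with velocity $v$.

**The Gaussian model.** Here $\mu$ is standard Gaussian, $\Omega=K=R^n$, $N=\sqrt{2k}$, and $\rho(x,\xi)=|\xi|$.

**Theorem 1 (Surface area law)** *In either model, for every regular event $S$,*
$$\lim_{k\to\infty}N\big(U_k(S)-\mu(S)\big)=\lim_{k\to\infty}N\big(\mu(S)-L_k(S)\big)=\pi\int_\Gamma w(x)\,\rho(x,\nu(x))\,dA(x).\tag{1}$$

Ellipses appear because a polynomial of degree $k$ restricts on an ellipse to a trigonometric polynomial of degree $k$. The moments therefore cannot distinguish a uniformly distributed $t$ from $k+1$ equally spaced values of $t$. Placing one of these on $\Gamma$ gains half a spacing. Theorem 1 says that this gain can be collected along all of $\Gamma$ at once, and that no other perturbation gains more.

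For $n=1$ and a half-line, the Chebyshev–Markov–Stieltjes inequalities reduce $U_k-L_k$ to a Christoffel function, whose asymptotics are classical (see Máté, Nevai and Totik [16]). Multivariate Christoffel functions have also been analyzed, for instance by Kroó and Lubinsky [13], but they bound the mass of a point and do not determine $U_k(S)$.

For $n\ge2$, the closest work concerns one-sided approximation of indicator functions. Holt and Vaaler [9] solve such extremal problems for balls and entire functions. Colzani, Gigante and Travaglini [6] treat general sets, and bound the error for entire and trigonometric approximants by the Minkowski content of the boundary, up to constants. The dual of the bound problem underlies the volume algorithm of Henrion, Lasserre and Savorgnan [8], for which Korda and Henrion [12] prove convergence rates. Klivans, Stavropoulos and Vasilyan [11] give degree bounds that are polynomial in the dimension and the inverse accuracy. To our knowledge, the limit (1) was not known for $n\geq2$, apart from cases that reduce to one variable by symmetry.

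Several of our tools come from elsewhere. Inscribed ellipses were used to bound derivatives of polynomials by Sarantopoulos [17] and by Kroó and Révész [14]. Burns, Levenberg, Ma'u and Révész [5] showed that the resulting metric agrees with the one given by pluripotential theory. The function $W$ in Section 3 is the extremal function of the simplex (Baran [2]), and lifting the simplex to a sphere is standard in that subject. We also use Beurling's majorant [18] and smoothing by band-limited kernels, as in [6, 7].

Our contributions are the following:

1. We find the exact first-order term of the tight bounds for every convex body $K$ and every regular event. This term is the same for all domains $\Omega\supseteq K$, so knowing the support of $X$ gives no first-order improvement.
2. We identify the corresponding term for Gaussian moments with Gaussian surface area.
3. For compact $C^1$ boundaries in the interior of $K$, we show that nearly extremal distributions concentrate near $\Gamma$ on sheets with spacing $2\pi\rho/N$.

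Section 2 presents the duality results. Section 3 finds the frequencies that $k$ moments determine near a given point. Sections 4 and 5 prove the two halves of Theorem 1. Section 6 treats extremal distributions and examples.

## 2 Primal and Dual Formulations.

Let $\chi_S$ be the indicator function of $S$. A theorem of Isii [10] (see also [3, Theorem 2]) states that if the moment vector is interior to the set of feasible moment vectors, then
$$U_k(S)=\inf\Big\{\int p\,d\mu:\ \deg p\le k,\ \ p\ge\chi_S\text{ on }\Omega\Big\}.\tag{2}$$
The hypothesis holds in both models. Otherwise a supporting hyperplane would give a nonzero polynomial $p\ge0$ on $\Omega$ with $\int p\,d\mu=0$, which is impossible because $\mu$ has a density.

Since $L_k(S)=1-U_k(R^n\setminus S)$, and complements of regular events are regular, it suffices to prove Theorem 1 for $U_k$.

We next dualize Problem $(E)$. Its feasible triples $(x,v,a)$ form a compact convex set that is invariant under $v\mapsto-v$. Hence $\rho(x,\cdot)$ is a seminorm and $\rho(\cdot,\xi)$ is concave on $K$. For $x$ in the interior of $K$ and $\xi\neq0$, the function $\rho$ is continuous and positive. Moreover $\rho(x,\xi)\le D|\xi|$, where $D$ is the diameter of $K$. In the Gaussian model we put $D=1$.

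**Theorem 2** *In the bounded model, for $x\in K$ and $\xi\ne0$,*
$$\rho(x,\xi)^2=\inf\ \sum_j u_j(x)\,\theta_j^2 .\tag{3}$$
*The infimum is over finite families of real numbers $\theta_j$ and affine functions $u_j$, positive on $K$, such that*
$$\sum_j u_j(y)=1,\qquad \sum_j\theta_ju_j(y)=\xi\cdot(y-x),\qquad\forall\,y\in R^n.\tag{4}$$

Thus $\rho^2$ is the least variance at $x$ of an unbiased estimator of $\xi\cdot(y-x)$, over all experiments whose outcome probabilities are affine in $y\in K$.

**Proof:** If $u$ is affine and $u(x)>0$, minimizing over $t$ shows that $u$ is nonnegative on the ellipse in $(E)$ if and only if
$$(\nabla u\cdot v)^2\le u(x)\,u(x+2a).\tag{5}$$
For feasible $(v,a)$ and a family satisfying (4), the Cauchy–Schwarz inequality therefore gives
$$\xi\cdot v=\sum_j\theta_j\nabla u_j\cdot v\le\Big(\sum_j u_j(x)\theta_j^2\Big)^{1/2}\Big(\sum_ju_j(x+2a)\Big)^{1/2}.$$
The last factor equals one, which proves one inequality.

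Conversely, let $\Pi=\{y:1+g_j\cdot(y-x)\ge0\ \forall j\}$ be a polytope containing $K$ in its interior, and let $\Lambda>0$ be the value of $(E)$ for $\Pi$. By compactness, $\Lambda\to\rho(x,\xi)$ as $\Pi$ decreases to $K$. By (5),
$$\Lambda=\max\{\xi\cdot v:\ (g_j\cdot v)^2\le1+2g_j\cdot a\ \ \forall j\}.$$
This convex problem is strictly feasible at the origin. At an optimum, the Kuhn–Tucker conditions give multipliers $\lambda_j\ge0$ with
$$\xi=\sum_j\lambda_j(g_j\cdot v)g_j,\qquad\sum_j\lambda_jg_j=0.$$
By complementary slackness, $\Lambda=\sum_j\lambda_j(g_j\cdot v)^2=\sum_j\lambda_j$. For the indices with $\lambda_j>0$, put
$$u_j(y)=\frac{\lambda_j}{\Lambda}\big(1+g_j\cdot(y-x)\big),\qquad\theta_j=\Lambda\,g_j\cdot v.$$
Then (4) holds, and $\sum_j u_j(x)\theta_j^2=\Lambda^2$. ■

## 3 The Frequencies Determined by $k$ Moments.

In this section and the next, we fix an arbitrary sequence $Q_k\in\mathcal M_k(R^n)$. We write
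$$\sigma_k=Q_k-\mu,\qquad \hat\sigma_k(\xi)=\int e^{i\xi\cdot y}d\sigma_k(y),\qquad k'=2\lfloor k/2\rfloor .$$
Throughout, $k$ is large. The positive constants $c,C$ do not depend on $k$ and may change from line to line.

### 3.1 Low Frequencies.

**Lemma 1** *There is $c_0>0$ such that $|\hat\sigma_k(\xi)|\le Ce^{-ck}$ for $|\xi|\le c_0N$. In the Gaussian model this holds for every $c_0<1$.*

**Proof:** In the bounded model, let $|y|\le R$ on $K$. Taylor's formula and the equality of moments give $|\hat\sigma_k(\xi)|\le2(R|\xi|)^{k'}/k'!$, which proves the claim for small $c_0$.

In the Gaussian model, projecting on $\xi$ reduces the claim to $n=1$. Let $m=k'/2$. The normalized Hermite polynomials $h_0,\dots,h_m$ are orthonormal for both $Q_k$ and $\mu$. Put
$$v_t=\sum_{j<m}a_j(t)h_j,\qquad a_j(t)=e^{-t^2/2}\frac{(it)^j}{\sqrt{j!}}.$$
The recurrence $yh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$ gives
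$$\partial_tv_t-iyv_t=i\sqrt m\,(a_mh_{m-1}-a_{m-1}h_m).$$
The numbers $|a_j(t)|^2$ are Poisson probabilities with mean $t^2$. For $t^2\le c_0^2k/2$ with $c_0<1$, the right side therefore has $L^2$ norm at most $Ce^{-ck}$ under either measure.

Integrating $\partial_t(e^{-ity}v_t)$ from $v_0=1$, we obtain $\|e^{ity}-v_t\|_2\le Ce^{-ck}$ under either measure. Since $v_t^2$ has degree at most $k$, we have $\int v_t^2\,d\sigma_k=0$. Hence $|\hat\sigma_k(2t)|\le Ce^{-ck}$ for $|2t|\le c_0\sqrt{2k}$. ■

Fix an even Schwartz function $J\ge0$ with $J(0)>0$ and $\int J=1$, whose Fourier transform is supported in the unit ball. Put $J_b(y)=b^nJ(by)$ and $\omega(z)=(1+|z|)^{-n-1}$.

**Lemma 2** *For fixed $0<\delta\le c_0$, uniformly in $z\in R^n$,*
$$|J_{\delta N}*\sigma_k(z)|\le CN^{-2}\omega(z),\tag{6}$$
$$(Q_k+\mu)\{y:|y-z|\le1/N\}\le CN^{-n}\omega(z).\tag{7}$$

**Proof:** By Fourier inversion and Lemma 1, the left side of (6) is at most $CN^ne^{-ck}$. It is also at most $CN^n\omega(z)^2$, because $J$ decays rapidly and both measures have bounded moments of order $2n+2$. The geometric mean of these two bounds gives (6).

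Since $w\le C\omega$, we have $J_{\delta N}*\mu\le C\omega$. By (6), the same holds for $Q_k$. As $J$ is bounded below near the origin, (7) follows. ■

### 3.2 The Local Spectrum.

For a measure $M$, let $M^{x}$ denote $N^n$ times the image of $M$ under $y\mapsto N(y-x)$. By (7), the magnified measures $Q_k^x$ and $\mu^x$ give uniformly bounded mass to all unit balls. Every subsequence thus has a further subsequence along which they converge vaguely, and also against Schwartz functions.

**Theorem 3** *Let $x\in R^n$, and let $f$ be a Schwartz function whose Fourier transform has compact support in $\{\xi:\rho(x,\xi)<1\}$. Then $\int f\,d\sigma_k^x\to0$.*

**Proof:** In the Gaussian model this follows from Lemma 1 by Fourier inversion, so consider the bounded model. If $x\notin K$, then $J_{c_0N}*\mu\to0$ uniformly near $x$. By (6), both magnified measures tend to zero, and the claim follows.

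Now let $x\in K$ and $\rho(x,\xi)<1$. We show that there is $\delta>0$ such that every translate $g$ of $J_\delta$ satisfies
$$\int g(y)e^{i\xi\cdot y}\,d\sigma_k^x(y)\to0.\tag{8}$$
This suffices. Indeed, since $\hat J(0)\ne0$, (8) forces the Fourier transform of every subsequential limit of $\sigma_k^x$ to vanish near $\xi$. That transform then vanishes on the whole open symmetric set $\{\rho(x,\cdot)<1\}$.

For $\xi=0$, (8) follows from (6). For $\xi\ne0$, Theorem 2 gives $u_1,\dots,u_m$ and $\theta_1,\dots,\theta_m$ satisfying (4), with
$$\Lambda^2=\sum_ju_j(x)\theta_j^2\in(0,1).$$

*Step 1: A polynomial that oscillates with frequency $k\xi$ near $x$.* Define $z,e\in R^m$ by $z_j=\sqrt{u_j(x)}$ and $e_j=\theta_jz_j/\Lambda$. By (4), these vectors are orthonormal. Let $d_1=\lfloor\Lambda k\rfloor$, $d_2=\lfloor\sqrt k\rfloor$ and $d=d_1+d_2$. Put
$$q_k(y)=\frac12\sum_{\epsilon\in\{\pm1\}^m}\Big(\sum_j\epsilon_j\sqrt{u_j(y)}\,(z_j+ie_j)\Big)^{2d_1}\Big(\sum_j\epsilon_j\sqrt{u_j(y)}\,z_j\Big)^{2d_2}.$$
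The sum is even in each square root, so $q_k$ is a complex polynomial of degree at most $d$ in $y$.

Write the vector $(\epsilon_j\sqrt{u_j(y)})_j$ as $\alpha+i\beta$ with $\alpha,\beta$ real. Then
$$|\alpha|^2-|\beta|^2=1,\qquad|\alpha|^2+|\beta|^2=s(y):=\sum_j|u_j(y)|.$$
Because $z$ and $e$ are orthonormal, each of the two inner sums has modulus at most $|\alpha|+|\beta|$. Therefore
$$|q_k|\le2^mW^d,\qquad W:=(|\alpha|+|\beta|)^2=s+\sqrt{s^2-1}.\tag{9}$$
In particular, $|q_k|\le2^m$ on $\Pi=\{y:u_j(y)\ge0\ \forall j\}$, which is a neighborhood of $K$.

Now evaluate $q_k$ at $x+y/k$, with $y$ bounded. For $\epsilon=(1,\dots,1)$, (4) shows that the two inner sums are
$$1+\frac{i\,\xi\cdot y}{2\Lambda k}+O(k^{-2})\qquad\text{and}\qquad1+O(k^{-2}).$$
The sign vector $-\epsilon$ contributes the same term. For every other sign vector, the first sum has modulus at most one. The second tends to $\sum_j\epsilon_jz_j^2$, which has modulus less than one, so these terms tend to zero. Hence
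$$q_k(x+y/k)\to e^{i\xi\cdot y}\quad\text{uniformly on bounded sets.}\tag{10}$$

*Step 2: The mass outside $\Pi$.* The Chebyshev polynomial $T_{k'}$ satisfies $T_{k'}\ge-1$ on $R$, and $W^{k'}\le2T_{k'}(s)$. Since $s=\max_\epsilon\sum_j\epsilon_ju_j$,
$$W^{k'}\le2\sum_\epsilon\Big(1+T_{k'}\Big(\sum_j\epsilon_ju_j\Big)\Big).$$
The right side is a polynomial of degree at most $k$, bounded by $2^{m+2}$ on $K$. Also, $0\le1-u_j\le1-c$ on $K$. Matching moments, we obtain
$$\int W^{k'}dQ_k\le2^{m+2},\qquad Q_k(R^n\setminus\Pi)\le\sum_j\int(1-u_j)^{k'}d\mu\le Ce^{-ck}.\tag{11}$$
Let $l=k'-d$, so that $l\ge(1-\Lambda)k/2$ for large $k$. We have $\int|y-x|^{k'}dQ_k\le D^{k'}$. Hölder's inequality, (9) and (11) now give
$$\int_{R^n\setminus\Pi}|q_k|\,dQ_k\le Ce^{-ck},\qquad\int|q_k(y)|\,|y-x|^l\,d(Q_k+\mu)\le CD^l.\tag{12}$$

*Step 3: Localization.* The function $g(k(y-x))$ is an integral of exponentials with frequencies of length at most $\delta k$, against a complex measure whose total variation does not depend on $k$. It therefore differs from its Taylor polynomial of degree $l-1$ at $x$ by at most $C(\delta k|y-x|)^l/l!$.

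The product of this Taylor polynomial with $q_k$ has degree less than $k$, and so it has zero integral against $\sigma_k$. Take $\delta=(1-\Lambda)/(20D)$. By (12),
$$\Big|\int_\Pi g(k(y-x))\,q_k(y)\,d\sigma_k(y)\Big|\le C\frac{(\delta kD)^l}{l!}+Ce^{-ck}\le Ce^{-ck}.$$
We multiply by $k^n$ and change variables. The factor $(q_k\chi_\Pi)(x+y/k)$ is uniformly bounded and satisfies (10). By the uniform bound on the masses of unit balls, we may replace it by $e^{i\xi\cdot y}$ with an error $o(1)$. This proves (8). ■

## 4 The Upper Estimate.

We use Beurling's majorant (see Vaaler [18]) in the following normalization. There is a real function $B$, bounded together with all its derivatives, whose Fourier transform is supported in $[-1,1]$, and which satisfies
$$B\ge\chi_{(-\infty,0]},\qquad\int_R\big(B-\chi_{(-\infty,0]}\big)=\pi.\tag{13}$$
Equality holds in the first relation exactly on $2\pi Z$.

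Fix $\eta>0$. At points $x\in\Gamma$ that have a normal, put
$$r(x)=\rho(x,\nu(x))+\eta,\qquad b_x(y)=B\big(\nu(x)\cdot y/r(x)\big).$$
We allow a perturbation of $\chi_S$ near $\Gamma$, which will be needed in Section 6.

**Proposition 1** *Let $S$ be regular. Let $f_k$ be uniformly bounded Borel functions that equal $\chi_S$ at distance more than $C/N$ from $\Gamma$. Suppose that for almost every $x\in\Gamma$,*
$$\big(f_k(x+y/N)-b_x(y)\big)^+\to0\quad\text{uniformly for bounded }y.\tag{14}$$
*Then*
$$\limsup_{k\to\infty} N\Big(\int f_k\,dQ_k-\mu(S)\Big)\le\pi\int_\Gamma wr\,dA.$$

**Proof:** Choose $0<\delta\le c_0$ with $\delta D<\eta/(D+\eta)$, and define
$$E_k(z)=\int J_{\delta N}(y-z)\big(f_k(y)\,dQ_k(y)-\chi_S(y)\,d\mu(y)\big),$$
$$e_k(z)=E_k(z)-\chi_S(z)\,J_{\delta N}*\sigma_k(z).$$
By Fubini's theorem and (6), the quantity to be bounded is $N\int e_k+o(1)$.

*Step 1: Domination.* The function $e_k$ is obtained from $E_k$ by replacing $f_k(y)$ with $f_k(y)-\chi_S(z)$, and $\chi_S(y)$ with $\chi_S(y)-\chi_S(z)$. Both differences vanish when $|y-z|<\operatorname{dist}(z,\Gamma)-C/N$. Thus (7) and the rapid decay of $J$ give
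$$|e_k(z)|\le C\,\omega(z)\big(1+N\operatorname{dist}(z,\Gamma)\big)^{-2}.\tag{15}$$

For a regular event and $R\ge1$, the set $\{z:|z|\le R,\ \operatorname{dist}(z,\Gamma)\le t\}$ has volume at most $CtR^{n-1}$. This is standard for compact Lipschitz boundaries. In the convex case, it follows from the coarea formula, since the part of a convex surface inside a ball has no more area than the sphere. The same area bound gives $\int_\Gamma w\,dA<\infty$.

Summing (15) over dyadic shells, we see that the region $|z|>R$ contributes $O(R^{-2})$ to $N\int|e_k|$, uniformly in $k$. Any region at positive distance from $\Gamma$ contributes $O(1/N)$.

By a partition of unity, it remains to show that
$$\limsup_k N\int\psi e_k\le\pi\int_\Gamma\psi wr\,dA\tag{16}$$
for continuous $\psi\ge0$ with compact support in a chart where $\Gamma$ is a Lipschitz graph. Let $u$ be the vertical unit vector of the chart, oriented so that $u\cdot\nu>0$. The substitution $z=x+su/N$ gives
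$$N\int\psi e_k=\iint(\psi e_k)(x+su/N)\,(u\cdot\nu(x))\,ds\,dA(x),\tag{17}$$
where $x$ ranges over the graph. On the support of $\psi$ we have $\operatorname{dist}(z,\Gamma)\ge c|s|/N$. By (15), the integrand is dominated by $C(1+|s|)^{-2}$.

*Step 2: The pointwise limit.* Fix $s$, and fix a point $x$ that has a normal and satisfies (14). With $g(y)=J_\delta(y-su)$,
$$
\begin{aligned}
E_k(x+su/N)={}&\int g(y)\big(f_k(x+y/N)-b_x(y)\big)\,dQ_k^x(y)+\int gb_x\,d\sigma_k^x\\
&+\int g(y)\big(b_x(y)-\chi_S(x+y/N)\big)\,w(x+y/N)\,dy.
\end{aligned}
$$
The first term has nonpositive upper limit, by (14) and (7).

The Fourier transform of $gb_x$ is supported within distance $\delta$ of the segment joining $\pm\nu(x)/r(x)$. On that set, $\rho(x,\cdot)\le D/(D+\eta)+\delta D<1$. Hence the second term tends to zero by Theorem 3.

In the third term, $\chi_S(x+y/N)$ tends almost everywhere to the indicator of $\{\nu(x)\cdot y\le0\}$. The density $w$ is bounded and upper semicontinuous. Writing $G=B-\chi_{(-\infty,0]}\geq 0$ and using (6), we conclude that
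$$\limsup_k e_k(x+su/N)\le w(x)\int J_\delta(y-su)\,G\big(\nu(x)\cdot y/r(x)\big)\,dy.$$
By (13), the right side has integral $\pi w(x)r(x)$ against $(u\cdot\nu(x))\,ds$. Fatou's lemma applied to (17) now gives (16). ■

The functions $f_k=\chi_S$ satisfy (14) wherever $\Gamma$ has a normal, because $B$ is continuous and satisfies (13). Choose $Q_k\in\mathcal M_k(\Omega)$ with $Q_k(S)\ge U_k(S)-N^{-2}$, and let $\eta\to0$. We obtain
$$\limsup_{k\to\infty}N\big(U_k(S)-\mu(S)\big)\le\pi\int_\Gamma w\,\rho(x,\nu)\,dA.\tag{18}$$

## 5 The Lower Estimate.

We now show that every feasible polynomial in (2) pays the amount in (18). We begin with a local form of the quadrature argument that proves the optimality of Beurling's majorant. In this section, $m=\lceil\log^2N\rceil$.

**Lemma 3** *Fix $\tau>0$ and a smooth function $b\ge0$ on $[-\tau,\tau]$. Let $F_k$ be smooth functions with $F_k\ge b\chi_{[0,\tau]}$ on $[-\tau,\tau]$. Suppose that*
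$$\sup_{[-\tau,\tau]}|F_k^{(j)}|\le N^{C}R_k^{\,j}\quad(0\le j\le m),\qquad\text{where }R_k/N\to1.\tag{19}$$
*Then*
$$\liminf_{k\to\infty} N\int_{-\tau}^\tau\big(F_k-b\chi_{[0,\tau]}\big)\ge\pi b(0).$$

**Proof:** Take a smooth cutoff $0\le\psi\le1$, supported in $(-\tau,\tau)$ and equal to one near zero, with $|\psi^{(j)}|\le(Cm)^j$ for $j\le m$. It can be obtained by convolving $\chi_{[-\tau/2,\tau/2]}$ with $m$ centered uniform densities of width $\tau/(4m)$ and one narrow smooth density.

Fix $\eta>0$ and put $h=2\pi/((1+\eta)N)$. Leibniz's rule gives $|(\psi F_k)^{(m)}|\le N^C(R_k+Cm)^m$. By Poisson summation,
$$\Big|h\sum_{j\in Z}(\psi F_k)(jh)-\int\psi F_k\Big|\le CN^C\sum_{l\ne0}\Big(\frac{R_k+Cm}{|l|(1+\eta)N}\Big)^m=o(1/N).$$
On the other hand, the trapezoidal rule gives
$$h\sum_{j\in Z}(\psi F_k)(jh)\ge h\sum_{j\ge0}(\psi b)(jh)=\int_0^\tau\psi b+\frac h2b(0)+O(h^2m^2).$$
Thus $N\int\psi\,(F_k-b\chi_{[0,\tau]})\ge\pi b(0)/(1+\eta)-o(1)$. The integrand is nonnegative, so we may remove $\psi$. Finally, let $\eta\to0$. ■

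**Proof of Theorem 1:** By (2), choose feasible polynomials $p_k$ with $\int p_k\,d\mu\le U_k(S)+N^{-2}\le2$. The measures
$$\lambda_k=N(p_k-\chi_S)\,\mu$$
are nonnegative, and by (18) they have bounded mass. Pass to a subsequence along which the masses tend to their lower limit and $\lambda_k$ converges vaguely to a measure $\lambda$. It suffices to prove that
$$\lambda\ge\pi w\,\rho(x,\nu)\,A\quad\text{on }\Gamma.\tag{20}$$

We may ignore $\Gamma\cap\partial K$. At almost every point of this set the two surfaces have the same tangent plane. Every ellipse in $K$ through such a point has its velocity in that plane, so $\rho(x,\nu)=0$.

*Step 1: Restriction to curves.* We define a curve $\gamma$, an open set $O$ of base points, and a weight $b$ for each $x\in O$.

- In the bounded model, fix $v\ne0$ and $a$. Put $\gamma(t)=v\sin t+a(1-\cos t)$ and $b=1$. Let $O$ be the set of $x$ for which $x+\gamma$ lies in the interior of $K$.
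- In the Gaussian model, fix a unit vector $v$. Put $\gamma(t)=tv$, $b(t)=w(x+tv)$ and $O=R^n$.

We claim that, for each $x\in O$, the functions $F_k(t)=p_k(x+\gamma(t))\,b(t)$ satisfy (19).

In the bounded model, cover the ellipse by finitely many closed cubes in the interior of $K$. On these cubes $w$ is bounded below, so $p_k$ has bounded $L^1$ norm. Nikolskii's inequality $\|p\|_\infty\le Ck^2\|p\|_1$ on an interval, applied in each variable, gives $|F_k|\le Ck^{2n}$. Since $F_k$ is a trigonometric polynomial of degree at most $k$, Bernstein's inequality gives (19) with $R_k=k$.

In the Gaussian model, let $V_k=\{pw:\deg p\le k\}$. This space is rotation invariant. It has an orthonormal basis, in $L^2(dy)$, of at most $(k+1)^n$ products of Hermite functions $\varphi_j$. These satisfy
$$|\varphi_j|\le1,\qquad\varphi_j'=\sqrt{j/2}\,\varphi_{j-1}-\sqrt{(j+1)/2}\,\varphi_{j+1}.$$
Hence every $F\in V_k$ has $\partial_vF\in V_{k+1}$, and
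$$\|\partial_vF\|_2\le\sqrt{2(k+1)}\,\|F\|_2,\qquad\|F\|_\infty\le(k+1)^{n/2}\|F\|_2.$$
The second inequality also implies $\|F\|_2\le(k+1)^{n/2}\|F\|_1$. Since $\|p_kw\|_1\le2$, iteration gives (19) with $R_k=\sqrt{2(k+m)}$.

*Step 2: Integration over the crossings.* For $\tau_0>0$, consider the Borel set of points $x\in\Gamma\cap O$ such that
$$x+t\tilde v\in\operatorname{int}S,\qquad x-t\tilde v\notin\overline S,\qquad\text{whenever }|\tilde v-v|\le\tau_0,\ 0<t\le\tau_0 .$$
As $\tau_0\downarrow0$, these sets cover all points of $\Gamma\cap O$ with $v\cdot\nu<0$. Let $Y$ be a compact subset of one of them.

For small $\tau\le\tau_0/2$ and $|t|,|t'|\le\tau$, we have $\gamma(t)-\gamma(t')=(t-t')\tilde v$ with $|\tilde v-v|\le\tau_0$. Consequently, for $x\in Y$, the point $x+\gamma(t)$ lies in $S$ when $t>0$ and outside $S$ when $t<0$. Moreover, the map $(x,t)\mapsto x+\gamma(t)$ is injective on $Y\times[-\tau,\tau]$. Indeed, a coincidence with $t\ne t'$ would put $x+(t-t')\tilde v$ on $\Gamma$.

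Let $Y_\tau$ be the compact image of this map. By the area formula,
$$\lambda_k(Y_\tau)=\int_YN\int_{-\tau}^\tau\big(F_k-b\chi_{[0,\tau]}\big)(t)\ \frac{w(x+\gamma(t))\,|\gamma'(t)\cdot\nu(x)|}{b(t)}\,dt\,dA(x).$$
We bound the fraction below by its minimum over $|t|\le\tau$, and apply Lemma 3 and Fatou's lemma. Since $\lambda(Y_\tau)\ge\limsup_k\lambda_k(Y_\tau)$, letting $\tau\to0$ gives
$$\lambda(Y)\ge\pi\int_Yw\,|v\cdot\nu|\,dA.$$
By inner regularity, $\lambda\ge\pi w\,(-v\cdot\nu)^+A$ on $\Gamma\cap O$.

*Step 3: Optimization over the curves.* Let the parameters of $\gamma$ range over a countable dense set. Then $\lambda$ dominates the pointwise supremum of the densities found in Step 2. In the Gaussian model, this supremum is $\pi w$.

In the bounded model, let $x$ be interior to $K$. A feasible ellipse in $(E)$, shrunk slightly toward $x$, lies in the interior of $K$, and it stays there under small changes of $(v,a)$. The supremum is therefore $\pi w\,\rho(x,-\nu)=\pi w\,\rho(x,\nu)$.

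This proves (20), and together with (18) it proves the theorem. ■

## 6 Extremal Distributions and Applications.

### 6.1 The Structure of Nearly Extremal Distributions.

Suppose that $S$ is regular and that $\Gamma$ is a compact $C^1$ hypersurface in the interior of $K$. For $y\in R^n$, let $\bar y$ be a measurably chosen nearest point of $\Gamma$. Let $d(y)$ be the signed distance to $\Gamma$, positive outside $S$, and put
$$t_k(y)=\frac{N\,d(y)}{\rho(\bar y,\nu(\bar y))}.$$
Under $\mu$, the probability that $t_k$ lies in a given bounded open interval has order $1/N$. Nearly extremal distributions leave the gaps between consecutive multiples of $2\pi$ almost empty.

**Theorem 4** *Under these assumptions, in either model, let $Q_k\in\mathcal M_k(\Omega)$ satisfy $Q_k(S)=U_k(S)-o(1/N)$. Then, for every compact set $T\subset R\setminus2\pi Z$,*
$$Q_k\{y:t_k(y)\in T\}=o(1/N).$$

**Proof:** Choose a continuous $\psi\ge0$ that is positive on $T$ and has compact support disjoint from $2\pi Z$. Scale it so that its maximum is at most half the minimum of $B-\chi_{(-\infty,0]}$ on its support. Then, for all $\kappa$ sufficiently close to one,
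$$\chi_{(-\infty,0]}(t)+\psi(t)\le B(\kappa t),\qquad\forall\,t\in R.$$

The function $\rho(x,\nu(x))$ is continuous and bounded away from zero on $\Gamma$. Hence $t_k(x+y/N)\to\nu(x)\cdot y/\rho(x,\nu(x))$, uniformly for bounded $y$. For every small $\eta$, the functions $f_k=\chi_S+\psi(t_k)$ therefore satisfy the hypotheses of Proposition 1.

By Theorem 1, $N(Q_k(S)-\mu(S))$ tends to $\pi\int_\Gamma w\rho\,dA$. Subtracting this from the bound of Proposition 1 leaves
$$\limsup_k N\int\psi(t_k)\,dQ_k\le\pi\eta\int_\Gamma w\,dA.$$
Letting $\eta\to0$ completes the proof. ■

### 6.2 Closed Form Weights.

**Proposition 2** *At interior points of $K$, the weight $\rho$ is given by Table 1.*

| $K$ | $\rho(x,\xi)$ |
|---|---|
| Interval $[\alpha,\beta]$ | $\lvert\xi\rvert\sqrt{(x-\alpha)(\beta-x)}$ |
| Simplex $\{x\ge0,\ \sum_i x_i\le1\}$ | $\big(\sum_ix_i\xi_i^2-(\sum_ix_i\xi_i)^2\big)^{1/2}$ |
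| Cube $[-1,1]^n$ | $\sum_i\lvert\xi_i\rvert\sqrt{1-x_i^2}$ |
| Unit ball | $\big(\lvert\xi\rvert^2-(\xi\cdot x)^2\big)^{1/2}$ |

Table 1: The weight in the surface area law.

These are the duals of the familiar metrics for these bodies in the theory of Bernstein inequalities (see [5]). We include the short derivation.

**Proof:** For a simplex, apply the Kuhn–Tucker argument of Theorem 2 with $\Pi=K$. The $u_j$ are multiples of the facet functions and sum to one, so they are the barycentric coordinates. By (4), $\theta_j$ is the value of $\xi\cdot(y-x)$ at the $j$th vertex. This gives the first two rows.

For the cube, projection on each coordinate gives $|v_i|\le\sqrt{1-x_i^2}$. Every such $v$ is feasible with $a=-x$.

For the ball, projection on $\xi$ gives the upper bound. To attain it, lift $x$ to the unit sphere of $R^{n+1}$. Take the great circle whose velocity points along the tangential part of $(\xi,0)$, and project it back to $R^n$. ■

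As an example, let $\mu$ be uniform on $[-1,1]^2$, and consider the event $X_1+X_2\ge0$. Theorem 1 gives
$$U_k=\frac12+\frac{\pi^2}{4k}+o(1/k).$$
If only the first $k$ moments of the sum $X_1+X_2$ are known, the theorem applied to the triangular density gives $\frac12+\frac{\pi}{k}+o(1/k)$. The event depends only on the sum, yet the remaining joint moments reduce the uncertainty by the asymptotic factor $\pi/4$.

### 6.3 Gaussian Moments.

Section 4.2 of [3] observes that two moments leave normal probabilities largely undetermined. With $k$ moments, Theorem 1 gives, for every regular event,
$$\lim_{k\to\infty}\sqrt k\,\big(U_k(S)-L_k(S)\big)=\sqrt2\,\pi\int_\Gamma w\,dA.$$
Results on Gaussian surface area thus become statements about optimal moment inequalities. By the Gaussian isoperimetric inequality [4], half-spaces minimize this limit among regular events of a given Gaussian probability. By Ball's bound $\int_\Gamma w\,dA\le4n^{1/4}$ for convex sets [1], the limit is at most $4\sqrt2\,\pi n^{1/4}$ for convex events with nonempty interior.

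## 7 Concluding Remarks.

In the two models considered here, the $(n,k,\Omega)$-bound problem for a regular event has an explicit solution to first order as $k\to\infty$. The remaining uncertainty is an integral over the boundary of the event. In the bounded model its weight is the value of a convex optimization problem. Primal solutions of that problem, the ellipses, give the lower estimate. Dual solutions, the unbiased estimators, produce the polynomials behind the upper estimate.

Our limits are taken with $n$, $\mu$ and $S$ fixed, and the proof gives no rate for the remainder. We leave open such a rate, as well as the form of the weight when the support of $\mu$ is not convex.
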